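# Exact chattering analysis of Lipschitz continuous sliding-mode controllers with fast overdamped actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chattering of Lipschitz continuous sliding-mode controllers (LCSMC) is usually predicted by Harmonic Balance (HB), which postulates the shape of the steady state. Here it is analyzed without approximation. The setting is the unperturbed loop with gain $k$, a switching variable $\dot x+b|x|^p\operatorname{sign}x$ with $1/2\le p\le1$, and any overdamped actuator (real poles, no zeros) of order $m\ge2$. For $p>1/2$ and a small enough actuator time constant $\mu$, every solution either converges to one of $\lfloor(m+2)/4\rfloor$ explicit cycles, of which exactly one is stable, or has residual amplitude $o(\mu^2)$. The worst-case amplitude is then $(A_*+o(1))k\mu^2$, where $A_*$ depends only on the actuator. No variable of the family gives less than $A_*k\mu^2$, and the terminal variable, $p=1/2$, exceeds this bound by a fixed factor. Practical stability is lost exactly when $p=1$ and the product of $b$ with the total actuator lag is at least one. Thus the exponents $1/2<p<1$ combine finite-time sliding dynamics, asymptotically least chattering in the family, and practical stability for every $\mu$.

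## I. Introduction

### A. State of the art

An LCSMC integrates a relay, so its control signal has bounded slope. An actuator neglected in the design still makes the loop oscillate, as happens with other continuous sliding-mode controllers [3]. Utkin [2] questioned whether finite-time convergence is of any benefit in this situation.

Martínez-Fuentes, Pérez Ventura and Fridman [1] examined the question by HB and simulations, for the actuator $(\mu s+1)^{-2}$. They predicted that the linear sliding variable (LSV) chatters less than the terminal switching variable (TSV) when the actuator is fast. They also predicted that the LSV loop loses practical stability when $2b\mu\ge1$. Since HB assumes a sinusoidal steady state, it cannot exclude larger motions of another shape.

The rigorous results closest to this problem are the following.

- Homogeneity gives the order $O(\mu^2)$ of the error for homogeneous second-order controllers, but not the constant [4].
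- The methods of [5], [6] compute symmetric periodic motions, and [7] tests their local stability. The averaging analysis of [8] takes a stable fast cycle as a hypothesis.
- Global results on relay loops cover second-order plants [9], [10], area contraction for third-order plants [11], special step responses [12], individual plants that pass a numerical test [13], and scalar delay equations [14].
- Counting sign changes gives a Poincaré–Bendixson theorem for smooth monotone cyclic systems [15], and conditions for unimodal oscillations of discrete-time relay loops [16].

The LCSMC loop is discontinuous, has order at least four, and feeds back two states through a possibly nonlinear function. To the best of the author's knowledge, neither the set of its steady states nor its worst-case amplitude has been determined.

### B. Methodology

The response of an overdamped linear system to a square wave is a generalized Euler spline. Such splines are the extremal functions in Kolmogorov's comparison theorem [17], [18]. That theorem gives a lower bound for the duration of the highest half-wave of a motion, and an upper bound for the time between switchings. In the limit loop that governs the fast motions, feedback makes these two times equal, and the two bounds coincide. This forces the motion to be an Euler spline. The slow drift of the output, which the limit loop does not determine, is then estimated separately.

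### C. Contribution

The following results are proved for the unperturbed loop and every overdamped actuator of order $m\ge2$.

1. A necessary and sufficient condition for practical stability, valid for all $\mu$ (Theorem 1).
2. A classification of all solutions and the exact worst-case amplitude, when $bk^{p-1}\mu^{2p-1}$ is small (Theorem 2). For $p>1/2$ this only requires a fast actuator.
3. A lower bound on the worst-case amplitude for a class of switching curves that includes the LSV and the TSV (Theorem 3). For fixed gains, a power law attains this bound as $\mu\to0$ if and only if $p>1/2$ (Corollary 1).

In particular, both predictions of [1] become theorems, for overdamped actuators of any order $m\ge2$.

### D. Structure of the paper

The problem is stated in Section II, and the tools are given in Section III. Section IV treats the limit loop. The main results are in Section V. Section VI evaluates the constants for the actuator of [1], and Section VII concludes.

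## II. Problem Statement

### A. Ideal sliding-modes

Write $\lfloor x\rceil^p=|x|^p\operatorname{sign}x$. The plant $\dot x=f+u$, with $|\dot f|\le\Delta$, is driven by

$$\dot u=-k\operatorname{sign}\sigma,\qquad \sigma=\dot x+b\lfloor x\rceil^p,\qquad k,b>0,\quad \tfrac12\le p\le1. \tag{1}$$

The LSV is the case $p=1$. The TSV $\lfloor\dot x\rceil^2+b^2x$ has the same sign as $\sigma$ with $p=1/2$. The intermediate exponents give the non-singular terminal variables of [22].

The motion on $\sigma=0$ reaches zero in finite time exactly when $p<1$. It requires an acceleration of magnitude $pb^2|x|^{2p-1}$. For $p>1/2$ it can therefore be sustained near zero whenever $k>\Delta$.

### B. Real sliding-modes

As in [1], $f=0$ is taken in order to study self-excited motions. The control reaches the plant through the actuator $1/P(\mu s)$, where

$$P(s)=\prod_{i=1}^m(1+s/a_i)=\sum_{l=0}^mc_ls^l,\qquad a_i>0,\quad m\ge2.$$

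Put $\tau=c_1=\sum 1/a_i$, so that $\mu\tau$ is the total lag. At zero the relay may take any value in $[-1,1]$, and all solutions of the resulting inclusion are considered. The **worst-case amplitude** is

$$\mathcal A=\sup_{\text{solutions}}\ \limsup_{t\to\infty}|x(t)|.$$

The loop is **practically stable** if $\mathcal A<\infty$.

From now on, time is measured in units of $\mu$ and the output in units of $k\mu^2$. Only $\mathcal A$ keeps the original units. With $D=d/dt$, $L=DP(D)$ and $v=\dot x$, the loop becomes

$$Lv=w\in-\operatorname{Sign}\sigma,\qquad \sigma=v+g(x),\qquad g(x)=\varepsilon\lfloor x\rceil^p,\qquad \varepsilon=bk^{p-1}\mu^{2p-1}. \tag{2}$$

Note that $|g(x)-g(x')|\le2\varepsilon|x-x'|^p$.

The control is $u=P(D)v$. Put $X=P(D)x$, so that $\dot X=u$ and $\dot u=w$. The vector $(\dot v,\dots,v^{(m)})$ is the state of the stable system $P(D)\dot v=w$. Both $v-u$ and $x-X+\tau u$ are linear forms in this vector. Hence every solution eventually satisfies

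$$|(\dot v,\dots,v^{(m)})|\le C_0,\qquad |v-u|\le C_0,\qquad |x-X+\tau u|\le C_0, \tag{3}$$

with $C_0$ depending only on $P$. Finally, let

$$y=(\sigma,\dot v,\dots,v^{(m)}).$$

The letter $C$ denotes positive constants that depend only on $P$ and $p$.

## III. Preliminaries

### A. Periodic responses

Fix $T>0$. A bounded function with $\phi(t+T)=-\phi(t)$ is a *wave of phase $s$* if it is continuous and positive on $(s,s+T)$. For $a\ge0$, let $\kappa_a$ be the wave equal to $e^{-at}/(1+e^{-aT})$ on $(0,T)$. The unique antiperiodic solution of $(D+a)\chi=\phi$ is

$$\chi(t)=R_a\phi(t)=\int_0^T\kappa_a(r)\phi(t-r)\,dr.$$

If $\phi$ is a wave of phase $s$, then $\chi(s)<0<\chi(s+T)$, and $e^{at}\chi$ has positive derivative in between. So $\chi$ is a wave with simple zeros and a phase in $(s,s+T)$.

For $\alpha\in[0,\infty)^{n+1}$, put $\Phi_\alpha=R_{\alpha_n}\cdots R_{\alpha_1}\kappa_{\alpha_0}$. Define its phase $S_T(\alpha)$ as a real number by starting from $0$ and adding the successive increments, each in $(0,T)$. Two properties will be used.

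- *$S_T$ is continuous and symmetric.* Continuity holds because the zeros are simple. The function $\Phi_\alpha$ is symmetric in $\alpha$, so a permutation changes $S_T$ by a multiple of $2T$. This multiple is continuous in $\alpha$ and vanishes when all $\alpha_i$ are equal.
- *For $n\ge2$, $\partial S_T/\partial\alpha_i<0$.* Indeed, $\partial\Phi_\alpha/\partial\alpha_i=-R_{\alpha_i}\Phi_\alpha$ is positive at $t=S_T$, and so is $\dot\Phi_\alpha$.

Let $w_T=2\kappa_0$ be the unit square wave. Let $x_T$ be the antiperiodic solution of $DLx_T=w_T$. Put

$$v_T=\dot x_T,\qquad y_T=(v_T,\dots,v_T^{(m)}),\qquad A(T)=\max x_T,\qquad M(T)=\max v_T.$$

The functions $x_T,v_T,\dot v_T,\ddot v_T$ are positive multiples of functions $\Phi_\alpha$, hence waves. The function $M$ is continuous and tends to $0$ and $\infty$ as $T$ does. By rescaling time, the phase of $v_T$ is $T\theta(T)$, where

$$\theta(T)=S_1(0,a_1T,\dots,a_mT,0).$$

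**Lemma 1.** *The function $v_T$ solves the limit loop*

$$L\sigma=w\in-\operatorname{Sign}\sigma \tag{4}$$

*for exactly $N=\lfloor(m+2)/4\rfloor$ values $T_1>\dots>T_N$, given by $\theta(T_j)=2j-1$. At these values,*

$$v_T(0)=0,\qquad \dot v_T(0)<0,\qquad \tfrac{d}{dT}v_T(0)<0,\qquad x_T(0)=A(T). \tag{5}$$

*Proof.* Equation (4) holds if and only if $\theta(T)$ is an odd integer. The second property above gives $\theta'<0$.

Each integration of a wave with symmetric half-waves adds half of $T$ to its phase. Hence $\theta(0^+)=(m+1)/2$. As $T\to\infty$, the rescaled output of each of the $m$ lags tends to the square wave away from its jumps. Their increments therefore tend to $0$, and $\theta\to1/2$.

The interval $(1/2,(m+1)/2)$ contains $N$ odd integers. At $T_j$, the point $t=0$ is a simple downward zero of $v_T$, and it moves to the left with nonzero speed as $T$ grows. This gives (5). ∎

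Denote by $\Gamma_j$ the closed orbit of $y_{T_j}$, and define

$$A_*=A(T_1).$$

### B. Kolmogorov comparison

The next lemma is a version of Kolmogorov's theorem [17] for operators with real roots; compare [18]. The proof uses the classical method of periodization and Rolle's theorem, as in [19].

**Lemma 2.** *Let $(\Lambda,\psi)$ be $(L,v_T)$ or $(DL,x_T)$, with $\psi$ arbitrarily translated, and write $\Lambda=DQ(D)$. Let $\phi$ have bounded derivatives on $\mathbb R$ up to the order of $\Lambda$, with $|\phi|\le\max\psi$ and $|\Lambda\phi|\le1$ a.e. Then:*

*(a) $|Q(D)\phi|\le T/2$. In particular, $\Lambda\phi$ cannot stay at $1$, or at $-1$, for longer than $T$.*

*(b) If $\psi$ decreases on $[t_0,t_1]$, $\phi(t_0)\ge\psi(t_0)$ and $\phi(t_1)\le\psi(t_1)$, then $\phi=\psi$ on $[t_0,t_1]$. The same holds for increasing $\psi$, with both inequalities reversed.*

*Proof.* Fix $c\in(0,1)$ and a compact interval. Multiply $c\phi$ by a slowly varying cutoff equal to $1$ on that interval, and extend the product with a large period $2KT$. The result $\tilde\phi$ satisfies $|\tilde\phi|<\max\psi$ and $\|\Lambda\tilde\phi\|_\infty<1$.

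Put $e=\psi-\tilde\phi$. It alternates in sign at the extrema of $\psi$, so it has at least $2K$ sign changes per period. The function $\Lambda e$ has exactly $2K$. By Rolle's theorem applied after multiplication by $e^{at}$, a factor $D+a$ cannot reduce this number. Hence both $e$ and $Q(D)e$ have exactly $2K$ sign changes per period.

(a) The function $Q(D)e$ is strictly monotone on each of the $2K$ intervals where $\Lambda\psi$ is constant. It must change sign inside each of them. So it is positive where $Q(D)\psi=T/2$. Since $c$ and the translation are arbitrary, $Q(D)\phi\le T/2$. The same argument applies to $-\phi$.

(b) If $\phi\ne\psi$ somewhere, shrink the interval so that one of the two inequalities is strict. After a small translation of $\psi$, both are strict and both points lie inside a decreasing arc of $\psi$. For $c$ near $1$, the signs of $e$ at the preceding maximum, at $t_0$, at $t_1$ and at the next minimum are $+,-,+,-$. Then $e$ has more than $2K$ sign changes, a contradiction. For increasing $\psi$, change the signs of both functions. ∎

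Applying (a) to $\phi=x_{T'}$ shows that $A(T')\le A(T)$ implies $T'\le T$. Thus **$A(T)$ is strictly increasing**.

## IV. Fast Motions of the Limit Loop

In this section $y=(\sigma,\dots,\sigma^{(m)})$, and (4) is written as $\dot y=\mathsf Ay+\mathsf Bw$, $\sigma=\mathsf Cy$. A solution is *complete* if $y$ is defined and bounded on all of $\mathbb R$. The orbits $\Gamma_j$ cross $\sigma=0$ transversally. So a solution that meets one of them stays on it in both directions of time.

### A. Motions that attain their amplitude

**Lemma 3.** *If a complete solution of (4) satisfies $|\sigma(0)|=\sup|\sigma|>0$, then it lies on some $\Gamma_j$.*

*Proof.* Assume $\sigma(0)>0$ and choose $T$ with $M(T)=\sigma(0)$. Let $\psi$ be the translate of $v_T$ with a maximum at $0$. Let $I\ni0$ be the open interval of length $T$ on which $\psi>0$.

Lemma 2(b), applied on each side of $0$, gives $\sigma\ge\psi>0$ on $I$. Hence $w=-1$ on $I$. By Lemma 2(a), $\sigma$ cannot be positive on a longer interval, so it vanishes at both ends of $I$. Lemma 2(b) now gives $\sigma=\psi$ on $I$. Therefore $L\psi=-1$ where $\psi>0$. So $T=T_j$ for some $j$, and the solution meets $\Gamma_j$. ∎

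### B. Multipliers of the cycles

Fix $T=T_j$. Start from $y_T(0)+\xi$, with $\xi\in\ker\mathsf C$ small, and apply $w=1$ until the next zero of $\sigma$. Write the final state as $-y_T(0)-F(\xi)$. The map $F$ is smooth and $F(0)=0$. Put $J=F'(0)$.

Let $h$ be the causal impulse response of $1/(sP(s))$. It is bounded and tends to $1$. For $r\ge0$, let $K_r=(\prod a_i)\Phi_{(r,a_1+r,\dots,a_m+r)}$, and let $s(r)$ be its phase. Then $K_0=\dot v_T/2$, and for $r>0$

$$K_r(t)=\sum_{n\in\mathbb Z}(-1)^ne^{-r(t+nT)}h(t+nT). \tag{6}$$

The function $s$ is positive and strictly decreasing. Since $v_T=2R_0K_0$,

$$(2j-2)T<s(0)<(2j-1)T. \tag{7}$$

Also $s(r)\to0$ as $r\to\infty$. Indeed, $e^{rt}K_r(t)\to h(t)>0$ on $(0,T)$. The analogous limit holds at each intermediate stage, so every increment of the phase tends to $0$.

For $j\ge2$ there is therefore a unique $r_+>0$ with $s(r_+)=s(0)-T$.

**Lemma 4.** *The matrix $J$ has no eigenvalue on the unit circle. It has an eigenvalue outside the circle if and only if $j\ge2$. In that case it has none in $[1,e^{r_+T}]$.*

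*Proof.* Put $E=e^{\mathsf AT}$ and $\nu=\dot y_T(T^-)$. The relations $\nu=E\dot y_T(0^+)$ and $\nu+\dot y_T(0^+)=2\mathsf B$ give $\nu=2E(I+E)^{-1}\mathsf B$. As in [7], $J$ is the restriction of $-(I-\nu\mathsf C/\mathsf C\nu)E$ to $\ker\mathsf C$. Define

$$H(\lambda)=-\mathsf CE(\lambda I+E)^{-1}\mathsf B.$$

For $|\lambda|>1$ this equals $\sum_{n\ge1}(-\lambda)^{-n}h(nT)$, so $H(e^{rT})=K_r(0)$. The rank-one determinant formula and the resolvent identity give

$$\det(\lambda I-J)=\det(\lambda I+E)\,\frac{1-H(\lambda)/H(1)}{\lambda-1}.$$

In $|\lambda|\ge1$, the first factor has only a simple zero at $-1$, which is cancelled by a pole of $H$. So the eigenvalues in this region are the zeros of $(H(\lambda)-H(1))/(\lambda-1)$.

Differentiating $(I+E)y_T(0)=-\int_0^Te^{\mathsf At}\mathsf B\,dt$ gives $\frac d{dT}y_T(0)=-(I+E)^{-1}\nu$. By (5),

$$H(1)=\tfrac12\dot v_T(0)<0,\qquad H'(1)=-\tfrac12\tfrac d{dT}v_T(0)>0. \tag{8}$$

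The function $h$ is a convolution of one-sided exponentials, so the kernel $h(t-t')$ is totally positive [21]. Thus all minors of the Toeplitz matrix of the sequence $h(nT)$ are nonnegative. By the theorem of Aissen, Schoenberg and Whitney [20], the generating function of such a one-sided sequence has only nonpositive zeros and positive poles.

Consequently the finite zeros of $H$ are nonnegative and its poles are negative. On every circle centered at $0$, $|H|$ then has a strict minimum on the positive axis. Together with $H'(1)\ne0$, this excludes eigenvalues on the unit circle.

For $\varrho$ slightly below $1$, (8) gives $|H|>|H(1)|$ on $|\lambda|=\varrho$. The functions $H$ and $H-H(1)$ have the same poles. By Rouché's theorem they have equally many zeros outside this circle, counting $\infty$. The first has a simple zero at $\infty$, and the second has one at $1$. So the number of eigenvalues outside the unit circle equals the number of zeros of $H$ in $(1,\infty)$. These zeros occur when $s(r)\in T\mathbb Z$. By (7), they exist exactly when $j\ge2$.

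Finally, as $r$ runs over $[0,r_+]$, the phase $s(r)$ passes exactly one multiple of $T$. The ratio $H(e^{rT})/H(1)$ is positive before that point and nonpositive afterwards. Before it, the logarithm of the ratio is concave in $r$, because $\log|e^{rT}-c|$ and $-\log(e^{rT}+c)$ have nonpositive second derivatives for $c\ge0$. Its initial slope is negative by (8). Hence the ratio is less than $1$ on $(0,r_+]$. ∎

### C. No escape from a cycle without growth

**Lemma 5.** *There is $\delta_0>0$ with the following property. If a complete solution of (4) satisfies $|\sigma|\le M(T_j)$ on $\mathbb R$, and stays within $\delta_0$ of $\Gamma_j$ for $t\le0$, then it lies on $\Gamma_j$.*

*Proof.* Put $T=T_j$. Number the past switching times $t_n$, $n\le0$, so that $w=(-1)^n$ just after $t_n$. The points $\xi_n=(-1)^ny(t_n)-y_T(0)$ form a backward orbit of $F$ near a hyperbolic fixed point. They therefore lie on its local unstable manifold. If $j=1$, they vanish and the proof is complete.

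Let $j\ge2$. Both $\xi_n$ and $e_n=T-(t_{n+1}-t_n)$ tend to zero exponentially as $n\to-\infty$. By Lemma 2(a), $e_n\ge0$. Shift time so that $t_n-nT\to0$. Since $e^{\mathsf At}$ is bounded for $t\ge0$,

$$y_T(t)-y(t)=\int_{-\infty}^te^{\mathsf A(t-t')}\mathsf B\,(w_T-w)(t')\,dt'. \tag{9}$$

Consider the series $\Xi(\lambda)=\sum_{n\ge1}\xi_{-n}\lambda^n$ and $\mathcal E(\lambda)=\sum_{n\ge1}e_{-n}\lambda^n$. They have the same radius of convergence $\lambda_*>1$. In one direction, $e_n=O(|\xi_n|)$. In the other, if $e_{-n}=O(\lambda^{-n})$ with $\lambda>1$, then $t_{-n}+nT=O(\lambda^{-n})$, and (9) gives $\xi_{-n}=O(\lambda^{-n})$.

Suppose $\lambda_*<\infty$. Since $\xi_{n+1}-J\xi_n=O(|\xi_n|^2)$, the function $(\lambda I-J)\Xi(\lambda)$ is analytic for $|\lambda|<\lambda_*^2$. Also, $e_n$ is linear in $\xi_n$ up to $O(|\xi_n|^2)$. So in this disk $\mathcal E$ can be singular only at eigenvalues of $J$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. Thus $\lambda_*$ is an eigenvalue.

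Whether $\lambda_*$ is finite or not, Lemma 4 now gives $\lambda_*>e^{r_+T}$. Hence $e^{-r_+t}(w_T-w)$ is integrable on $\mathbb R$.

The function $v_T$ has a maximum at $\bar t=s(0)+T$. The bound $|\sigma|\le M(T)$, followed by (9) and (6), gives

$$0\le\sum_{n\in\mathbb Z}(-1)^ne^{-r_+(\bar t+nT)}(v_T-\sigma)(\bar t+nT)=\int_{\mathbb R}e^{-r_+t}K_{r_+}(\bar t-t)(w_T-w)(t)\,dt.$$

By the choice of $r_+$, the factor $K_{r_+}(\bar t-t)$ has the sign of $-w_T(t)$ for $t\notin T\mathbb Z$. Since $w_T(w_T-w)\ge0$, the integrand is nonpositive. Therefore $w=w_T$ a.e., and $y=y_T$ by (9). ∎

## V. Chattering of the Lipschitz Continuous Controllers

### A. Practical stability

**Theorem 1.** *The loop of Section II-B is practically stable if and only if $p<1$ or $b\mu\tau<1$. Moreover, for $\varepsilon\le\min\{1,1/(2\tau)\}$, every solution of (2) eventually satisfies*

$$|y|+|v|+|g(x)|\le C. \tag{10}$$

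*Proof. Sufficiency.* Consider the set

$$\mathcal B=\{(X,u)\in[0,\infty)^2:\ u-C_0+g(X-\tau u-C_0)\le0\}.$$

On $\mathcal B$ one has $u\le C_0+g(\tau u+C_0)$, which bounds $u$ if $p<1$ or $\varepsilon\tau<1$. One also has $X\le\tau u+C_0+g^{-1}(C_0)$. So $\mathcal B$ is compact. Let $V=u^2/2+|X|$ and $V_0=\max_{\mathcal B}V$.

Suppose that (3) holds and $V>V_0$. Then $\sigma>0$ if $X,u\ge0$, and $\sigma<0$ if $X,u\le0$. It follows that $\dot V=u(w+\operatorname{sign}X)\le0$ a.e. in this region. All solutions are therefore bounded.

If $\limsup V>V_0$, then $V$ decreases to some $V_\infty>V_0$. A limit of time translates of the solution is a solution with $V\equiv V_\infty$. On it $w=-\operatorname{sign}X$ a.e., by $\dot V=0$ where $u\neq0$ and by the sign of $\sigma$ where $u=0$. So $(X,u)$ runs around the level curve and reaches $X=0$, $u>0$ with $w=1$. But $\sigma>0$ at that instant, a contradiction. Hence $\limsup V\le V_0$, and $\mathcal A<\infty$ by (3).

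For $\varepsilon\le\min\{1,1/(2\tau)\}$, these estimates give $V_0\le C+g^{-1}(C_0)$ and $\limsup|x|\le C(1+V_0)$. So eventually $|g(x)|\le C$ and $|\sigma-u|\le C$. Then $|u|$ decreases at unit rate while it exceeds this constant, and (10) follows.

*Necessity.* Let $p=1$ and $\varepsilon\tau\ge1$. Then $\sigma=\varepsilon X+(1-\varepsilon\tau)u+\zeta$, where $\zeta$ is a linear form in $(\dot v,\dots,v^{(m)})$. Under $w=1$ this vector tends to $(1,0,\dots,0)$, where $\zeta$ equals $\zeta_*=\tau(\varepsilon\tau-1)-\varepsilon c_2$.

Start with this vector at $(-1,0,\dots,0)$, with $\sigma=0$, and with $u=-U_0$, where $U_0$ is large. Throughout the motion $\dot\sigma=\varepsilon u+O(1)$, uniformly in $U_0$. Hence a switching with $|u|=U_n$ large is followed by the next one after a time $U_n+U_{n+1}=2U_n+O(1)$. Equating $\sigma$ to zero at both ends gives

$$\tfrac\varepsilon2(U_{n+1}^2-U_n^2)=(\varepsilon\tau-1)(U_n+U_{n+1})-2\zeta_*+o(1).$$

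The error is small when this interval and the preceding one, if any, are long. For large $U_0$, induction shows that the right side is always at least $\varepsilon c_2>0$. Thus $u$ and $v$ are unbounded. Since $\dot v$ is bounded, $x$ is unbounded too. ∎

### B. Steady states and exact amplitude

**Theorem 2.** *Fix $P$, $p\in[1/2,1]$ and $\rho\in(0,A_*)$. There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$.*

*(i) The loop (2) has $N=\lfloor(m+2)/4\rfloor$ cycles $x=x_{T_j(\varepsilon)}$. Here $T_j(\varepsilon)$ is the root near $T_j$ of*

$$v_T(0)+g(x_T(0))=0, \tag{11}$$

*and $T_j(\varepsilon)=T_j+\gamma_j\varepsilon+O(\varepsilon^2)$ with $\gamma_j>0$. The first cycle is orbitally exponentially stable, and the others are unstable.*

*(ii) Every solution converges to one of these cycles or satisfies $\limsup|x|\le\rho$. If $p=1$, every solution converges to one of these cycles or to the origin.*

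*(iii) $\mathcal A=k\mu^2A(T_1(\varepsilon))=k\mu^2\,(A_*+O(\varepsilon))$.*

*Proof.* Fix a small $\delta\in(0,\delta_0]$. Then take $\varepsilon$ small in terms of $\delta$.

**Step 1: $y$ eventually stays within $\delta$ of $0$, or of one orbit $\Gamma_j$.**

Suppose this fails for solutions $y^i$ with $\varepsilon_i\to0$. By (10), one may assume that $M_i=\limsup|\sigma^i|$ converges to some $\bar M$. Choose $\bar t_i$ so that (10) and $|\sigma^i|\le M_i+1/i$ hold for $t\ge\bar t_i-i$.

On intervals of fixed length in this range, the oscillation of $g(x^i(t))$ is $O(\varepsilon_i)$. Also, $L$ annihilates constants. By the Arzelà–Ascoli theorem and weak compactness of the inputs, every sequence $y^i(t_i+\cdot)$ with $t_i\ge\bar t_i$ has a locally uniformly convergent subsequence. Its limit is a complete solution of (4) with $|\sigma|\le\bar M$.

If $\bar M=0$, all such limits vanish. Then $|y^i|\le\delta$ on $[\bar t_i,\infty)$ for large $i$, contrary to the assumption.

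If $\bar M>0$, choose $t_i\ge\bar t_i$ with $|\sigma^i(t_i)|\to\bar M$. By Lemma 3, the limit lies on some $\Gamma_j$, and $\bar M=M(T_j)$. Let $t_i'>t_i$ be the first time at which $y^i$ is at distance $\delta$ from $\Gamma_j$. Then $t_i'-t_i\to\infty$. A limit of $y^i(t_i'+\cdot)$ satisfies the hypotheses of Lemma 5, yet it is at distance $\delta$ from $\Gamma_j$ at time $0$. This is a contradiction.

**Step 2: solutions with $|y|\le\delta$ eventually.**

Let $I$ be a late bounded interval on which $|x|\ge\delta$. If $p=1$, let $I$ be any late bounded interval. On $I$, the time derivatives of $g(x(t))$ of orders $1,\dots,m+2$ tend to zero uniformly with $\varepsilon$. For small $\varepsilon$, therefore,

$$L\sigma=w+\eta,\qquad|\eta|,|\dot\eta|\le\delta,\qquad|\sigma^{(l)}|\le2\delta\quad(0\le l\le m). \tag{12}$$

Put $W=\int_I|\sigma|$, $I_l=\int_I(\sigma^{(l)})^2$ and $q=\lfloor m/2\rfloor+1\le m$.

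While $\sigma\ne0$, the function $P(D)\sigma=O(\delta)$ changes monotonically at a rate of at least $1/2$. So $\sigma$ vanishes in every subinterval of length $C\delta$. By Rolle's theorem, the same is true of $\sigma^{(l)}$ for $l<q$, with a larger $C$. Poincaré's inequality gives

$$I_l\le C\delta^2I_{l+1}+C\delta\qquad(1\le l<q).$$

Almost everywhere, $w\dot\sigma=-\frac d{dt}|\sigma|$ and $w\sigma=-|\sigma|$. Multiply (12) by $\dot\sigma$, as in Popov's method, and separately by $\sigma$. Integration by parts, also in the term $\int\eta\dot\sigma$, gives

$$\Big|\sum_{l=1}^q(-1)^{l-1}c_{2l-2}I_l\Big|\le C\delta+\delta W,\qquad(1-\delta)W\le C\sum_{l=1}^qI_l+C\delta.$$

Since $c_{2q-2}>0$, the first inequality yields $\sum I_l\le C\delta(1+W)$ for small $\delta$. The second then yields $W\le C\delta$, whatever the length of $I$.

Now use $\dot x=\sigma-g(x)$. On a late interval $[t_1,t_2]$ where $|x|\ge\delta$,

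$$|x(t_2)|\le|x(t_1)|+C\delta-g(\delta)(t_2-t_1).$$

Hence $\limsup|x|\le(1+C)\delta\le\rho$. If $p=1$, then $\sigma$ is integrable on a half-line, so $x\to0$. Since $x^{(m+2)}$ is bounded, the whole state tends to zero.

**Step 3: recursion for solutions that stay near $\Gamma_j$.**

At a zero of $\sigma$, the vector $y$ is close to $\pm y_{T_j}(0)$, so $\dot v$ is bounded away from zero. If $x\ne0$ there, then $\dot\sigma=\dot v-g'(x)g(x)=\dot v+O(\varepsilon)$, by (10) and $p\ge1/2$. If $x=0$ there, then also $v=0$, and $g(x)$ is at most $C\varepsilon$ times the distance in time from that zero.

In both cases $\sigma$ crosses zero strictly, in the direction of $\dot v$. So the switching times $t_n$ are isolated, and $t_{n+1}-t_n$ is close to $T_j$. Number them so that $w=(-1)^n$ after $t_n$, and put

$$x_n=(-1)^nx(t_n),\quad g_n=g(x_n),\quad d_n=g_n+g_{n+1},\quad\xi_n=(-1)^ny(t_n)-y_{T_j}(0).$$

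Note that $|d_n|=|g(x(t_{n+1}))-g(x(t_n))|\le C\varepsilon$.

On $[t_n,t_{n+1}]$, the function $\tilde v=(-1)^nv+g_n$ solves $L\tilde v=1$. It starts from the state $y_{T_j}(0)+\xi_n$ and ends at the value $d_n$. By transversality, its final derivatives, the duration $\mathcal T$ and the integral $\mathcal X=-\int\tilde v$ are smooth functions of $(\xi_n,d_n)$. Thus

$$\xi_{n+1}=F(\xi_n,d_n),\qquad x_n+x_{n+1}=g_n\mathcal T(\xi_n,d_n)+\mathcal X(\xi_n,d_n). \tag{13}$$

Here $F(\cdot,0)$ is the map of Section IV-B, $\mathcal T(0,0)=T_j$, and $\mathcal X(0,0)=2A_j$, where $A_j=A(T_j)$.

For a sequence write $\|z_n\|=\limsup|z_n|$ and $\nabla z_n=z_{n+1}-z_n$. By Lemma 4, bounded sequences satisfy $\|z_n\|\le C\|z_{n+1}-Jz_n\|$. Apply this to $\xi_n$ and to $\nabla\xi_n$, absorbing the nonlinear terms for small $\delta$. This gives $\|\xi_n\|\le C\varepsilon$ and $\|\nabla\xi_n\|\le C\|\nabla d_n\|$. Subtracting consecutive equations in (13) then gives

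$$x_{n+2}-x_n=(t_{n+1}-t_n)(g_{n+1}-g_n)+r_n,\qquad\|r_n\|\le C\|\nabla d_n\|=C\|g_{n+2}-g_n\|. \tag{14}$$

**Step 4: the output becomes centered.**

Let $\bar x=\|x_n\|$, which is finite by Theorem 1, and $\bar g=g(\bar x)$. Suppose $\bar x\ge A_j$, so that $\varepsilon\le C\bar g$. By (14), $\|x_{n+2}-x_n\|\le C\bar g$. Therefore

$$\|g_{n+2}-g_n\|\le C\varepsilon\bar g^{\,p}\le C\varepsilon^p\bar g.$$

Choose a sign and a subsequence along which $\pm x_{n+2}\to\bar x$. Along it, $\liminf\pm(x_{n+2}-x_n)\ge0$. So (14) gives $\liminf\pm g_{n+1}\ge(1-C\varepsilon^p)\bar g$, and hence $\liminf\pm x_{n+1}\ge(1-C\varepsilon^p)\bar x$. By (13),

$$(2-C\varepsilon^p)\bar x\le2A_j+C\varepsilon(1+\bar x^{\,p}).$$

Thus $\bar x\le A_j+C\varepsilon^p$, which also holds if $\bar x<A_j$. Now (13) reads $x_n+x_{n+1}=2A_j+O(\varepsilon)$. It follows that $\|x_n-A_j\|\le C\varepsilon^p$.

**Step 5: convergence and stability.**

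Near $A_j$, the function $g$ is smooth and $\varepsilon/C\le g'\le C\varepsilon$. So (14) becomes

$$\nabla x_{n+1}+\nabla x_n=\beta_n\nabla x_n+r_n,\qquad\varepsilon/C\le\beta_n\le C\varepsilon,\qquad\|r_n\|\le C\varepsilon\|\nabla x_{n+1}+\nabla x_n\|.$$

This first gives $\|r_n\|\le C\varepsilon^2\|\nabla x_n\|$, and then

$$\|\nabla x_n\|\le(1-\varepsilon/C+C\varepsilon^2)\|\nabla x_n\|.$$

Hence $\nabla x_n\to0$ and $\nabla\xi_n\to0$. Every limit point of $(\xi_n,x_n)$ is therefore a fixed point of (13).

Since $I-J$ is invertible, the implicit function theorem gives exactly one fixed point near $(0,A_j)$. By the crossing property of Step 3, it defines a solution of (2). This solution is antiperiodic with a square-wave input, so it is $x_T$, with $T$ satisfying (11). The solution under study converges to this cycle. The expansion of $T_j(\varepsilon)$ follows from (11) and (5), with $\gamma_j=A_j^p/|\frac d{dT}v_T(0)|$ evaluated at $T_j$.

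At $\varepsilon=0$, the linearization of (13) is block triangular, with diagonal blocks $J$ and $-1$. For small $\varepsilon$ it has $m$ eigenvalues near those of $J$, and a simple real eigenvalue $\lambda$ near $-1$. Normalize the $x$-component of its eigenvector to $1$. The variations of $d$ and $\xi$ are then $O(\varepsilon|1+\lambda|)$, and (13) gives

$$1+\lambda=T\,g'(x_T(0))\,(1+O(\varepsilon))>0.$$

So $|\lambda|<1$, and Lemma 4 decides stability. This proves (i) and (ii). Part (iii) follows because $A(T)$ is increasing and locally Lipschitz. ∎

**Remark 1.** For $2\le m\le5$, Theorem 2 gives a single cycle. In the original units, the stable cycle has frequency $\pi/(\mu T)$, and the mean of $|x\dot x|$ on it is $k^2\mu^3A(T)^2/T$, with $T=T_1(\varepsilon)$.

### C. Comparison of switching variables

The lower bound needs no small parameter and is not restricted to power laws.

**Theorem 3.** *In (2), let $g$ be any odd continuous function such that $g(x)/\sqrt x$ is positive and nondecreasing for $x>0$, and $\liminf_{x\to\infty}g(x)/x<1/\tau$. Then (11) has a root $T>T_1$, and $x_T$ solves (2) for every such root. Consequently $\mathcal A>A_*k\mu^2$.*

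*Proof.* At $T_1$, the left side of (11) equals $g(A_*)>0$. For the periodic response, $u(0)=-T/2$ and $X(0)=0$. The bounds (3) hold for any input with $|w|\le1$, so

$$v_T(0)=-T/2+O(1),\qquad x_T(0)=\tau T/2+O(1).$$

The left side of (11) is therefore negative for some large $T$, and a root $T>T_1$ exists.

Fix such a root. It suffices to prove that $\sigma=v_T+g(x_T)<0$ on $(0,T)$.

Since $1/2<\theta<1$, the function $v_T$ is negative on $[0,\theta T)$ and positive on $(\theta T,T]$. By (11), $x_T(0)>0$, so $x_T$ has a zero $t_0\in(0,\theta T)$. The phase $s_0$ of $\dot v_T$ lies in $(0,\theta T)$. By the symmetry of $S_T$, the phase of $\ddot v_T$ lies in $(0,s_0)$. Thus $\dot v_T$ is negative on $[0,s_0)$, and positive and increasing on $(s_0,T]$.

Put $c=g(x_T(0))^2/x_T(0)$ and $Z=v_T^2-cx_T$. Then

$$Z(0)=0,\qquad Z(t_0)>0,\qquad\dot Z=v_T(2\dot v_T-c).$$

On $(0,t_0)$, the derivative $\dot Z$ is initially positive and changes sign at most once. Hence $Z>0$ on $(0,t_0]$. There $-v_T>\sqrt{cx_T}\ge g(x_T)$, so $\sigma<0$.

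On $(t_0,\theta T]$, one has $x_T<0$ and $v_T\le0$. On $[\theta T,T]$, both $x_T$ and $v_T$ increase, so $\sigma$ increases to $\sigma(T)=0$. Thus $x_T$ is a solution, and its amplitude is $A(T)>A(T_1)$. ∎

**Remark 2.** The bound also holds for the sub-optimal law $w=-\operatorname{sign}(x-\beta x_M)$ of [23], without gain modulation. Here $x_M$ is the last extremum and $0<\beta<1$. The ratio $x_T(0)/A(T)$ equals $1$ at $T_1$ and tends to $0$, since $A(T)\sim T^2/8$. So it equals $\beta$ for some $T>T_1$. That $x_T$ is a solution, because it is monotone between its extrema.

**Corollary 1.** *Fix the actuator polynomial $P$ and the gain $k$, and let $f=0$.*

*(a) Every controller (1) has $\mathcal A>A_*k\mu^2$, for every $\mu$.*

*(b) For fixed $b$, the ratio $\mathcal A/(k\mu^2)$ tends to $A_*$ as $\mu\to0$ if and only if $p>1/2$. For the TSV it is a constant greater than $A_*$.*

*(c) Of two controllers (1) with different exponents and arbitrary fixed coefficients $b$, the one with the larger exponent has the smaller $\mathcal A$ for all small enough $\mu$. In particular, the LSV has a smaller worst-case amplitude than the TSV when the actuator is fast.*

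*Proof.* Part (a) is Theorem 3, except when $p=1$ and $b\mu\tau\ge1$. In that case $\mathcal A=\infty$ by Theorem 1.

For $p=1/2$, the loop (2) does not depend on $\mu$. For $p>1/2$, one has $\varepsilon\to0$, and Theorem 2 applies. This gives (b), and also (c) when one exponent is $1/2$.

If $1/2<p<p'$, the corresponding parameters satisfy $\varepsilon'/\varepsilon\to0$. By Theorem 2(i), the stable cycle for $p'$ then has the smaller half-period. Part (c) follows from Theorem 2(iii), because $A(T)$ is strictly increasing. ∎

## VI. Numerical Example

Take the actuator of [1], $P(s)=(s+1)^2$. Then $\tau=2$, and Theorem 1 shows that the LSV loop is practically stable exactly when $2b\mu<1$.

With $z=T/2$, partial fractions give

$$v_T(0)=2\tanh z-z-z\operatorname{sech}^2z,\qquad x_T(0)=2z-3\tanh z+z\operatorname{sech}^2z.$$

The first expression vanishes at $z\approx1.606$, where $A_*=z-\tanh z$. The limits as $\mu\to0$ are as follows.

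| | $\mathcal A/(k\mu^2)$ | $\mu\omega$ |
|---|---|---|
| Exact, any $p>1/2$ | $0.684$ | $0.978$ |
| HB prediction for the LSV [1] | $2/\pi\approx0.637$ | $1$ |

So HB underestimates the limiting amplitude by about 7%.

The TSV tested in [1] is $\lfloor\dot x\rceil^2+3x$ with $k=5.5$, which gives $\varepsilon^2=6/11$. The quantity $v_T(0)^2-\varepsilon^2x_T(0)$ is about $-0.07$ at $z=3.4$ and $0.11$ at $z=3.5$. So (11) has a root between these values, and there $x_T(0)>2z-3>3.8$. By Theorem 3, $\mathcal A>3.8\,k\mu^2$ for every $\mu$. For fast actuators this is more than five times the amplitude obtained with any fixed $p>1/2$, such as the finite-time exponent $p=3/4$.

## VII. Conclusions

For unperturbed LCSMC loops with $p>1/2$ and a fast overdamped actuator, the worst-case chattering is exactly that of one stable symmetric cycle. Its amplitude is asymptotic to $A_*k\mu^2$, which is a lower bound for the whole family (1).

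The excess chattering of the TSV is therefore due to the exponent $1/2$, and finite-time convergence does not require it. Any exponent strictly between $1/2$ and $1$ keeps finite-time sliding dynamics and matches the LSV to leading order. Unlike the LSV, it also keeps practical stability for slow actuators.

The threshold $\varepsilon_0$ comes from a compactness argument and is not explicit. Above it, Theorems 1 and 3 still apply, but global convergence has not been proved. Actuators with complex poles and nonzero perturbations are not covered.
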